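# On the Capacity of Joint Time and Concentration Modulation Relative to the Sum of Its Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint time and concentration (JTAC) modulation, a molecular transmitter encodes data in both the release time and the size of one burst of molecules. This improves on concentration based (CB) and timing based (TB) modulation taken separately. We ask whether it can improve on the *sum* of their capacities. We work in the memoryless Poisson model with a peak constraint, and derive one lower bound and three upper bounds. The lower bound shows that the sum can be beaten in the Lévy diffusion channel at every positive rate of background noise. It requires that CB carry more than one bit, that the release times be close enough, and that the counting sub-intervals be short enough. In this regime, the gain over CB can be an arbitrarily large multiple of the whole TB capacity. The upper bounds hold for any number of release times and sub-intervals, and the first two hold for any propagation law. The first shows that without background noise the sum is never beaten. The second shows that with noise the excess is always below 0.95 bit. The third shows that there is no excess, even with noise, when changing the release time only permutes the arrival probabilities.

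## I. Introduction

Molecular communication carries information in the number, type or release time of particles; see [2] for a survey. Concentration channels are commonly described by Poisson models. Capacity bounds for such models with memory were given in [3], and the high-intensity capacity of the scalar Poisson channel was found in [4]. Timing channels were studied with drift in [5], and with Lévy delays and a finite molecule lifetime in [6].

Mirkarimi, Mirmohseni and Nasiri-Kenari [1] combined the two resources in JTAC modulation. They derived three lower bounds and a symmetric Kullback–Leibler (KL) upper bound on its capacity $C$. They also found numerically that it outperforms both CB and TB, and they point out that the effects of time and concentration are coupled. A related hybrid scheme was proposed in [7].

The question here is whether this coupling can make the joint scheme worth more than its two parts together, that is, whether

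$$\Delta=C-C_{CB}-C_{TB}$$

can be positive. If the concentration and the release time are independent, the chain rule bounds the rate by $C_{CB}+C_{TB}$. An optimal transmitter may correlate them, however, and for general channels the bound then fails. For example, if $Y=x+t+Z$ with standard Gaussian $Z$ and $x,t\in[0,\epsilon]$, the joint capacity is asymptotically twice the sum as $\epsilon\to0$. We have not found this question in the literature. Under a peak constraint we prove the following.

1) For Lévy delays and any positive background rate, $\Delta>0$ provided that CB carries more than one bit, the release times are close enough, and the receiver is fine enough (Theorem 1).

2) Without background noise, $\Delta\le0$ (Theorem 2).

3) At every noise level, $\Delta\le\log(e/\sqrt2)$, which is less than $0.95$ bit (Theorem 3).

4) If the arrival profiles of the release times are permutations of one another, then $\Delta\le0$ at every noise level. Moreover, $C$ is then at least the sum minus two bits, when TB is given a quarter of the peak concentration (Theorem 4).

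The upper bounds use the more capable order of Körner and Marton [8]. Its extension to product channels reduces the comparison of Poisson channels to low intensity, as was done for scalar channels in [9]. The main new ingredient is the inequality of Lemma 2. It was suggested by the Gaussian case, where the entropic Kneser–Poulsen theorem of Aishwarya and Li [10] applies because

$$\|u\mathbf f-v\mathbf k\|^2\le\|\mathbf f-\mathbf k\|^2+(u\|\mathbf f\|-v\|\mathbf k\|)^2\qquad(0\le u,v\le1).$$

The constant in Theorem 3 comes from inequalities of Holevo [11] and of Frank and Lieb [12].

Section II describes the model. Sections III and IV give the lower and upper bounds. Section V examines limiting cases, and Section VI concludes.

**Notation:** Logarithms are natural, $h(\cdot)$ is differential entropy, and $Z$ is an independent standard Gaussian variable. For nonnegative arguments,

$$d(a\|b)=a\log\frac ab-a+b,\qquad \operatorname{Ent}(V)=E[V\log V]-EV\log EV .$$

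We have $\operatorname{Ent}(V)=\min_bE\,d(V\|b)$, and the minimum is attained at $b=EV$.

## II. System Model

We use the memoryless Poisson model of [1].

*Transmitter:* In a slot of length $T_s$, the transmitter releases a concentration $X\in[0,M]$ at time $J\sigma_x$. Here $J\in\{0,\dots,m-1\}$ and $(m-1)\sigma_x<T_s$.

*Receiver:* The slot is divided into $n$ sub-intervals of length $t_b=T_s/n$. Given $X=x$ and $J=j$, the counts $\mathbf Y=(Y_1,\dots,Y_n)$ are independent, with

$$Y_i\sim\operatorname{Poisson}(\lambda_0+xp_{ij}),\tag{1}$$

where $\lambda_0\ge0$ is the background noise. For free diffusion with Lévy parameter $c>0$,

$$p_{ij}=\int_{(i-1)t_b}^{it_b}L(t-j\sigma_x)\,dt,\qquad L(t)=\sqrt{\frac{c}{2\pi t^3}}\,e^{-c/(2t)}\,\mathbf 1\{t>0\}.\tag{2}$$

We write $\mathbf p_j=(p_{1j},\dots,p_{nj})$. Section IV does not use (2), and allows any nonzero matrix of nonnegative $p_{ij}$.

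The JTAC capacity is $C=\sup I(X,J;\mathbf Y)$ over all joint input laws. The CB capacity $C_{CB}$ is the same supremum with $J$ held at its best constant value. We write $C_{TB}(x)$ for the supremum with $X=x$. This is nondecreasing in $x$, since the receiver can thin its counts and add noise, and we put $C_{TB}=C_{TB}(M)$. By quantization, each supremum may be restricted to finitely supported inputs.

For $\mathbf g,\mathbf h\in\mathbb R_+^n$, define

$$D(\mathbf g\|\mathbf h)=\sum_id(\lambda_0+g_i\|\lambda_0+h_i),\qquad \Omega(\mathbf g)=D(\mathbf 0\|\mathbf g)=\sum_i\Big[g_i-\lambda_0\log\Big(1+\frac{g_i}{\lambda_0}\Big)\Big].$$

Thus $\Omega(\mathbf g)$ is the KL divergence from silence to the signal $\mathbf g$. It equals $\sum_ig_i$ when $\lambda_0=0$. It is convex and vanishes at $\mathbf 0$, so

$$\Omega(s\mathbf g)\ge s\,\Omega(\mathbf g)\qquad(s\ge1).\tag{3}$$

Let $\Omega^*=\max_j\Omega(M\mathbf p_j)$. Let $C_P(a)$ be the capacity of the scalar channel $A\mapsto\operatorname{Poisson}(A)$, with $0\le A\le a$ and no background noise.

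**Remark 1.** Under the peak constraint, CB and TB are special cases of JTAC with the same budget. An additional average constraint, as in [1], is treated in Remark 2 and Section V.

## III. Lower Bound on Channel Capacity

**Theorem 1.** *Fix $c,T_s,M,\nu>0$ and $m\ge2$. Consider the channel (1)–(2) with $\lambda_0=\nu t_b$. Suppose that CB with release time $0$ has capacity greater than $\log2$ for at least one $n$, as is the case for all large $M$. Then there are $\kappa,K,\sigma_0>0$ such that, for every $0<\sigma_x<\sigma_0$ and all $n\ge n_0(\sigma_x)$,*

$$C\ge C_{CB}+\kappa\sigma_x,\qquad C_{TB}\le K\sigma_x^2.\tag{4}$$

*In particular, $\Delta>0$ if also $\sigma_x<\kappa/K$, and the ratio $(C-C_{CB})/C_{TB}$ is unbounded.*

*Proof.* See Appendix A. ∎

The scheme takes an optimal CB input, sends the full concentration at time $0$, and delays every intermediate concentration by $\sigma_x$. The release time is then a function of the concentration and carries no message of its own. Its role is to make the concentration levels easier to tell apart.

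## IV. Upper Bounds on Channel Capacity

### A. First upper bound

**Theorem 2.** *For every $\lambda_0\ge0$,*

$$C\le C_{TB}+C_P(\Omega^*).\tag{5}$$

*If $\lambda_0=0$, then $C\le C_{TB}+C_{CB}$.*

*Proof.* We compare the JTAC channel with two parallel channels, using Lemmas 1 and 2 below.

Let $\Theta$ range over a finite set and have law $\mu$. If an observation $B$ has conditionally independent Poisson coordinates with means $\beta_i(\Theta)$, put $\mathcal E_B(\mu)=\sum_i\operatorname{Ent}_\mu(\beta_i)$. If $B=S(\Theta)+Z$, put $\mathcal E_B(\mu)=\frac12\operatorname{Var}_\mu S$.

**Lemma 1** (cf. [8], [9]). *Let $B$ be a Poisson observation, and let $B'$ be a Poisson or Gaussian one. If $\mathcal E_{B'}(\mu)\le\mathcal E_B(\mu)$ for every $\mu$, then $I(\Theta;B')\le I(\Theta;B)$ for every $\mu$.*

*Proof.* Write $B$ as a sum of $k$ conditionally i.i.d. pieces $B_l$ with means $\beta_i/k$. Split $B'$ in the same way, dividing both mean and variance by $k$ in the Gaussian case. Take all $2k$ pieces conditionally independent. Each sum is a sufficient statistic for its pieces.

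Using as reference output the Poisson or Gaussian law with the averaged mean gives $I_\mu(\Theta;B_1')\le\mathcal E_{B'}(\mu)/k$.

In the other direction, $I_\mu(\Theta;B_1)=\sum_{\mathbf y}\operatorname{Ent}_\mu(\Pr(B_1=\mathbf y\mid\Theta))$ is a sum of nonnegative terms. Keeping only the unit vectors $\mathbf y$, we obtain

$$I_\mu(\Theta;B_1)\ge\frac1k\sum_i\operatorname{Ent}_\mu\big(\beta_ie^{-\sum_r\beta_r/k}\big)\ge\frac{\mathcal E_B(\mu)-\epsilon_k}{k}.$$

Here $\epsilon_k\to0$ uniformly in $\mu$, by uniform continuity on a compact set.

Now replace $B_l$ by $B'_l$ for $l=1,\dots,k$ in turn. Each replacement changes the total information by $I(\Theta;B_l'\mid R)-I(\Theta;B_l\mid R)$, where $R$ denotes the other $k-1$ pieces in use. Applying the two estimates to the posterior law given $R$ bounds this change by $\epsilon_k/k$. Hence $I(\Theta;B')\le I(\Theta;B)+\epsilon_k$, and we let $k\to\infty$. ∎

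For a finitely valued random signal $\mathbf G\in\mathbb R_+^n$, write

$$\mathcal E(\mathbf G)=\sum_i\operatorname{Ent}(\lambda_0+G_i)=\min_{\mathbf h}E\,D(\mathbf G\|\mathbf h).$$

The minimum is attained at $\mathbf h=E\mathbf G$.

**Lemma 2.** *Let $U\in[0,1]$ and $\mathbf F\in\mathbb R_+^n$ be finitely valued, with any joint law. Then*

$$\mathcal E(U\mathbf F)\le\mathcal E(\mathbf F)+\operatorname{Ent}\big(\Omega(U\mathbf F)\big).\tag{6}$$

*Proof.* By continuity we may assume $\lambda_0>0$, $U>0$ and $\mathbf F\ne\mathbf 0$. The definitions give the identity

$$\sum_ig_i\log\frac{\lambda_0+g_i}{\lambda_0+h_i}=D(\mathbf g\|\mathbf h)+\Omega(\mathbf g)-\Omega(\mathbf h).\tag{7}$$

Fix nonzero $\mathbf g,\mathbf h$ and $w\ge1$. Put $a=\Omega(\mathbf g)$ and $b=\Omega(\mathbf h)$.

We first stretch $\mathbf g$. By (7) and (3), for $s\ge1$,

$$\frac{d}{ds}\frac{D(s\mathbf g\|\mathbf h)}{s}=\frac{\Omega(s\mathbf g)-b}{s^2}\ge-\frac{(b-sa)^+}{s^2}.$$

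Integrate over $[1,w]$. Since $\int_1^\infty(b-sa)^+s^{-2}ds=d(a\|b)\mathbf 1\{a<b\}$ and $1/w\le1$, we get

$$D(\mathbf g\|\mathbf h)\le D(w\mathbf g\|\mathbf h)+d(a\|b)\mathbf 1\{a<b\}.\tag{8}$$

Next we stretch $\mathbf h$. By the convexity of $\Omega$ and (3), for $s\ge1$,

$$s\frac{d}{ds}D(\mathbf g\|s\mathbf h)=\nabla\Omega(s\mathbf h)\cdot(s\mathbf h-\mathbf g)\ge\Omega(s\mathbf h)-a\ge-(a-sb)^+.$$

Since $\int_1^\infty(a-sb)^+s^{-1}ds=d(a\|b)\mathbf 1\{a>b\}$, we get

$$D(\mathbf g\|\mathbf h)\le D(\mathbf g\|w\mathbf h)+d(a\|b)\mathbf 1\{a>b\}.\tag{9}$$

Joint convexity of $D$ gives $D(z\mathbf f\|z\mathbf k)\le D(\mathbf f\|\mathbf k)$ for $0\le z\le1$. Let $u,v\in(0,1]$. If $u\le v$, apply (8) with $w=v/u$; otherwise apply (9) with $w=u/v$. In both cases,

$$D(u\mathbf f\|v\mathbf k)\le D(\mathbf f\|\mathbf k)+d\big(\Omega(u\mathbf f)\,\|\,\Omega(v\mathbf k)\big).\tag{10}$$

Now put $\mathbf k=E\mathbf F$ and $A=\Omega(U\mathbf F)$.

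Suppose first that $EA\le\Omega(\mathbf k)$. Choose $v\in(0,1]$ with $\Omega(v\mathbf k)=EA$. Averaging (10) gives

$$\mathcal E(U\mathbf F)\le E\,D(U\mathbf F\|v\mathbf k)\le\mathcal E(\mathbf F)+\operatorname{Ent}(A).$$

Suppose instead that $EA>\Omega(\mathbf k)$. Then (8) with $w=1/U$ gives

$$D(U\mathbf F\|\mathbf k)\le D(\mathbf F\|\mathbf k)+d(A\|\Omega(\mathbf k))\mathbf 1\{A<\Omega(\mathbf k)\}\le D(\mathbf F\|\mathbf k)+d(A\|EA),$$

because $d(a\|\cdot)$ increases on $[a,\infty)$. Averaging again gives (6). ∎

To prove the theorem, let $\Theta=(X,J)$ be finitely valued, and put $A=\Omega(X\mathbf p_J)\in[0,\Omega^*]$. Given $\Theta$, let $\mathbf Y'$ be a TB output with means $\lambda_0+Mp_{iJ}$, and let $N\sim\operatorname{Poisson}(A)$ be independent of $\mathbf Y'$. Lemma 2, with $U=X/M$ and $\mathbf F=M\mathbf p_J$, holds for every law of $\Theta$. Therefore Lemma 1 yields

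$$I(X,J;\mathbf Y)\le I(X,J;\mathbf Y',N)\le I(J;\mathbf Y')+I(A;N).\tag{11}$$

This proves (5). If $\lambda_0=0$ and $J$ is fixed, the total count is sufficient for $X$. Hence $C_{CB}=C_P(\Omega^*)$ in that case. ∎

**Remark 2.** Suppose that we also require $EX\le\xi M$. By (3), $EA\le\xi\Omega^*$ in (11). Thus Theorem 2 remains true with $C_P$ and $C_{CB}$ computed under the corresponding average constraints, and with $C_{TB}$ still evaluated at $M$.

### B. Second upper bound

**Theorem 3.** *For every $\lambda_0\ge0$,*

$$C\le C_{TB}+C_{CB}+\log\frac{e}{\sqrt2}.\tag{12}$$

*Proof.* We compare both $C_P(\Omega^*)$ and $C_{CB}$ with $C_G(\ell)$, the capacity of the channel $S\mapsto S+Z$ with $0\le S\le\ell$.

**Lemma 3.** *Fix $\mathbf f\ne\mathbf 0$. Let $X\ge0$ be finitely valued, and let $\mathbf Y$ be the Poisson observation with means $\lambda_0+Xf_i$. Put $S=\sqrt{2\Omega(X\mathbf f)}$. Then $I(S;S+Z)\le I(X;\mathbf Y)$.*

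*Proof.* By Lemma 1, it suffices to show that $\mathcal E(X\mathbf f)\ge\frac12\operatorname{Var}S$ for every law of $X$. By continuity we may assume $\lambda_0>0$. Put $r(y)=\sqrt{\Omega(y\mathbf f)}$. The function

$$\frac{r(y)^2}{y^2}=\sum_i\int_0^1\frac{sf_i^2}{\lambda_0+syf_i}\,ds$$

is nonincreasing in $y$. Direct differentiation gives, for $y>0$,

$$\frac{\partial}{\partial y}\Big[D(x\mathbf f\|y\mathbf f)-(r(x)-r(y))^2\Big]=\Big(\frac{r(x)}{r(y)}-\frac xy\Big)\,(r^2)'(y).$$

This is nonpositive for $y<x$ and nonnegative for $y>x$. The bracket vanishes at $y=x$, so it is nonnegative everywhere. Taking $y=EX$ gives

$$\mathcal E(X\mathbf f)\ge E\big(r(X)-r(EX)\big)^2\ge\operatorname{Var}r(X)=\tfrac12\operatorname{Var}S.\qquad∎$$

**Lemma 4.** *Let $S\ge0$ be finitely valued and $N\sim\operatorname{Poisson}(S^2/2)$. Then $I(S;N)\le I(S;S+Z)+\log(e/\sqrt2)$.*

*Proof.* Consider the unit vectors $\psi_s(t)=\pi^{-1/4}e^{-(t-s)^2/2}$ in $L^2(\mathbb R)$. Let $\gamma$ be the expected orthogonal projection onto $\psi_S$. In the orthonormal basis $(e_k)$ of Hermite functions,

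$$|\langle e_k,\psi_s\rangle|^2=e^{-s^2/2}\frac{(s^2/2)^k}{k!}.$$

Thus $N$ is the outcome of measuring $\psi_S$ in this basis. Holevo's bound [11] states that such an outcome satisfies $I(S;N)\le-\operatorname{Tr}\gamma\log\gamma$.

The Frank–Lieb inequality [12, Theorem 2.1 and Remark (6)] states that

$$-\operatorname{Tr}\gamma\log\gamma\le h\big(E|\psi_S|^2\big)+h\big(E|\hat\psi_S|^2\big)-\log2\pi$$

whenever the two densities on the right are bounded. Here $\hat\psi$ is the unitary Fourier transform with kernel $(2\pi)^{-1/2}e^{-i\omega t}$. In our case the densities are those of $S+Z/\sqrt2$ and $Z/\sqrt2$. Since $h(S+Z/\sqrt2)\le h(S+Z)$,

$$I(S;N)\le I(S;S+Z)+\tfrac12\log(2\pi e)+\tfrac12\log(\pi e)-\log2\pi .$$

The constant equals $\log(e/\sqrt2)$. ∎

Apply Lemma 3 to a column $\mathbf f=\mathbf p_j$ that attains $\Omega^*$. As $X$ ranges over $[0,M]$, the variable $S$ ranges over all of $[0,\sqrt{2\Omega^*}]$. The two lemmas therefore give

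$$C_P(\Omega^*)\le C_G\big(\sqrt{2\Omega^*}\big)+\log\frac e{\sqrt2}\le C_{CB}+\log\frac e{\sqrt2}.\tag{13}$$

Substituting in (5) proves (12). ∎

### C. Third upper bound

In (2), a later release loses more of its molecules at the end of the slot. The next result covers models without this effect. An example is the finite lifetime model of [6]: molecules die at an age of at most $T_s-(m-1)\sigma_x$, and we take $\sigma_x$ to be a multiple of $t_b$. Write $C_{CB}[x,M]$ for the CB capacity with $X$ restricted to $[x,M]$.

**Theorem 4.** *Suppose that every $\mathbf p_j$ is a permutation of one vector $\mathbf f$. Then, for all $\lambda_0\ge0$ and $x\in[0,M]$,*

$$C_{TB}(x)+C_{CB}[x,M]\le C\le C_{TB}+C_{CB}.\tag{14}$$

*In particular, $C\ge C_{TB}(M/4)+C_{CB}-2\log2$.*

*Proof.* See Appendix B. ∎

## V. Limiting Cases

**Sharpness without noise.** Take $\lambda_0=0$, $m=n$ and $\sigma_x=t_b$, and let $c\to0$. The matrix (2) tends to the pulse-position matrix $p_{ij}=\mathbf 1\{i=j+1\}$, and the three capacities converge with it. For this matrix, apply (14) with $x=\sqrt M$ and let $M\to\infty$. Then $C_{TB}(\sqrt M)$ and $C_{TB}$ both tend to $\log m$. Splitting the input range gives

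$$e^{C_{CB}}\le e^{C_P(\sqrt M)}+e^{C_{CB}[\sqrt M,M]}.$$

Since $C_{CB}=C_P(M)=\frac12\log M+O(1)$ by [4], we obtain $C_{CB}-C_{CB}[\sqrt M,M]\to0$. Hence $\Delta\to0$, and no positive constant can be subtracted from the noiseless bound of Theorem 2.

**High concentration.** In (2), fix $c$, $T_s$ and the total background $n\lambda_0$. Put $p=\int_0^{T_s}L$, so that $\Omega^*\le Mp$. A CB receiver that keeps only the total count sees a scalar Poisson channel with peak $Mp$ and dark current $n\lambda_0$. For any fixed dark current, including zero, this channel has capacity $\frac12\log\frac{2Mp}{\pi e}+o(1)$ [4]. Hence (5) gives $\Delta\le o(1)$ as $M\to\infty$, uniformly in $m$, $n$ and $\sigma_x$.

**Average constraint.** When $\lambda_0>0$ and $0<\xi<1$, one cannot replace $C_{TB}(M)$ by $C_{TB}(\xi M)$ in Remark 2, even up to a constant. Take the pulse-position matrix and let $m=n\to\infty$. Then $C_{TB}(x)\to d(\lambda_0+x\|\lambda_0)$, because the $\chi^2$ divergence of the uniformly mixed output from pure noise is $O(1/m)$. Sending $M$ in a fraction $\xi$ of the slots achieves $\xi C_{TB}(M)$. In the limit, this exceeds $C_{TB}(\xi M)$ by $\xi M\log(1/\xi)+O(\log M)$, whereas the concentration term is $O(\log M)$.

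## VI. Conclusion

In the memoryless Poisson model with a peak constraint, JTAC modulation can beat the sum of the CB and TB capacities. It can do so only if there is background noise and the arrival profiles are not all permutations of one another. It never does so by as much as one bit.

We have not determined the largest possible excess. Theorems 1 and 3 place it in $(0,0.95)$ bit, and we do not expect the constant in (12) to be sharp. Intersymbol interference and the exact multinomial model are not covered by our proofs.

## Appendix A: Proof of Theorem 1

We first let the receiver record exact arrival times. For a bounded $g\ge0$, let $W_g$ be the law of the Poisson process on $[0,T_s]$ with intensity $\nu+g$. The counts (1) are a function of this process when $g=xL(\cdot-j\sigma_x)$. The function $L$ is smooth on $\mathbb R$ and has bounded derivatives.

Put $K_0=M^2\nu^{-1}\int L'^2$. Since $d(a\|b)\le(a-b)^2/b$, we have for all $x\le M$

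$$D_{KL}\big(W_{xL(\cdot-\sigma)}\,\|\,W_{xL}\big)\le K_0\sigma^2.\tag{15}$$

Using $W_{ML}$ as a reference output gives $C_{TB}\le K_0(m-1)^2\sigma_x^2$. This is the second claim in (4). We prove the first in five steps.

**Step 1) The optimal CB input.** Let $C_0$ be the capacity of the channel $x\mapsto W_{xL}$ on $[0,M]$. A release at time $\sigma$ amounts to observing an undelayed release on $[0,T_s-\sigma]$, together with independent noise. Hence $C_{CB}\le C_0$ for all $n$ and $\sigma_x$. By hypothesis, $C_0>\log2$.

For an input law $P$ with output law $Q$, the mutual information equals

$$\int D_{KL}(W_{xL}\|W_0)\,P(dx)-D_{KL}(Q\|W_0).$$

This is weakly upper semicontinuous in $P$, so an optimal $P$ exists. Fix one, and put $\Gamma(g)=D_{KL}(W_g\|Q)$. The optimality conditions [13] state that $\Gamma(xL)\le C_0$ on $[0,M]$, with equality $P$-almost everywhere. Since $C_0>\log2$, the law $P$ gives positive mass to the open interval $(0,M)$.

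**Step 2) The derivative of $\Gamma$.** Relative to the unit-rate Poisson process, $W_g$ has density

$$w_g(y)=e^{T_s-\int(\nu+g)}\prod_{t\in y}(\nu+g(t)),$$

and $Q$ has density $q=\int w_{xL}\,P(dx)$. Let $\hat X(y)=E[X\mid Y=y]$ under $P$. Then

$$\frac{q(y\cup\{t\})}{q(y)}=\nu+\hat X(y)L(t),\qquad|\log q(y)|\le\text{const}\cdot(1+|y|).$$

Let $g$ follow a path that is continuously differentiable in the supremum norm, with velocity $\dot g$. We have

$$E_g\log w_g=T_s+\int\big[(\nu+g)\log(\nu+g)-(\nu+g)\big],$$

$$E_g\log q=e^{-\int(\nu+g)}\sum_{k\ge0}\frac1{k!}\int\log q(\{t_1,\dots,t_k\})\prod_{l=1}^k(\nu+g(t_l))\,dt_1\cdots dt_k .$$

The bound on $\log q$ justifies termwise differentiation. This is the usual Poisson perturbation formula [14, Ch. 19], and it gives

$$\dot\Gamma=\int_0^{T_s}\dot g(t)\,E_g\Big[\log\frac{\nu+g(t)}{\nu+\hat X(Y)L(t)}\Big]dt.\tag{16}$$

Fix $x\in(0,M)$ with $\Gamma(xL)=C_0$, and define

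$$\phi(v)=E_{xL}\Big[\log\frac{\nu+xv}{\nu+\hat X(Y)v}\Big],\qquad v\ge0.$$

Since $x$ is an interior maximizer, (16) gives

$$\int_0^{T_s}L\,\phi(L)\,dt=0.\tag{17}$$

Applied to a delay, (16) gives

$$\eta(x):=\frac{d}{d\sigma}\Gamma\big(xL(\cdot-\sigma)\big)\Big|_{\sigma=0}=-x\int_0^{T_s}L'\phi(L)\,dt=-x\int_0^{L(T_s)}\phi(v)\,dv.\tag{18}$$

**Step 3) The sign of $\phi$.** For $v>0$,

$$\frac{\nu+xv}{v}\,\phi(v)=E_{xL}\int_{\hat X(Y)}^x\frac{\nu+xv}{\nu+zv}\,dz .$$

The derivative of the right side in $v$ is

$$E_{xL}\int_{\hat X(Y)}^x\frac{\nu(x-z)}{(\nu+zv)^2}\,dz.$$

This is positive unless $\hat X(Y)=x$ almost surely. That case is impossible: $W_{xL}$ and $Q$ have the same null sets, and with $X\sim P$,

$$\operatorname{Cov}(\hat X(Y),|Y|)=\operatorname{Cov}(X,|Y|)=\operatorname{Var}(X)\int_0^{T_s}L>0.$$

So $(\nu+xv)\phi(v)/v$ is strictly increasing. By (17), there is therefore a $v_0>0$ such that $\phi<0$ on $(0,v_0)$ and $\phi>0$ on $(v_0,\infty)$.

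**Step 4) A delay helps.** We show that $\eta(x)>0$. If $L(T_s)\le v_0$, this follows at once from (18).

Suppose that $L(T_s)>v_0$. The density $L$ increases up to $c/3$ and then decreases. Let $t_0<t_1\le\min(c/3,T_s)$ be the first times at which $L$ equals $v_0$ and $L(T_s)$, respectively. On $[t_1,T_s]$ we have $L>v_0$, so (17) implies

$$\int_0^{t_1}L\,\phi(L)\,dt\le0.$$

The function $\rho=L'/L=(c-3t)/(2t^2)$ is positive and strictly decreasing on $(0,c/3)$. Hence $(\rho(t)-\rho(t_0))\,\phi(L(t))<0$ for all $t\in(0,t_1)$ other than $t_0$. It follows that

$$\int_0^{L(T_s)}\phi(v)\,dv=\int_0^{t_1}\rho L\,\phi(L)\,dt<\rho(t_0)\int_0^{t_1}L\,\phi(L)\,dt\le0 .$$

By (18), $\eta(x)>0$.

**Step 5) The achievable rate.** Draw $X\sim P$. Release it at time $\sigma$ if $0<X<M$, and at time $0$ otherwise. Let $G_\sigma$ be the resulting signal and $Q_\sigma$ the output law. The mutual information is

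$$I_\sigma=E\,\Gamma(G_\sigma)-D_{KL}(Q_\sigma\|Q).$$

By convexity and (15), the last term is at most $K_0\sigma^2$. The derivatives (16) along the delay paths are bounded uniformly in $x$ and $\sigma$. Dominated convergence therefore gives

$$I_\sigma=C_0+\sigma\,E\big[\eta(X)\mathbf 1\{0<X<M\}\big]+o(\sigma).$$

The expectation is positive by Steps 1 and 4; call it $3\kappa$. Then $I_\sigma\ge C_0+2\kappa\sigma$ for all $\sigma$ below some $\sigma_0\le T_s/m$.

Finally, fix $\sigma=\sigma_x<\sigma_0$. The counts $\mathbf Y$ determine the point pattern obtained by moving every arrival to the left end of its sub-interval. This pattern converges almost surely to $Y$ as $n\to\infty$. Mutual information is lower semicontinuous under weak convergence, so $\liminf_nI(X,J;\mathbf Y)\ge I_{\sigma_x}$. For all large $n$ we conclude that

$$C\ge C_0+\kappa\sigma_x\ge C_{CB}+\kappa\sigma_x.\qquad∎$$

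## Appendix B: Proof of Theorem 4

Let $\Phi(\mathbf g)=\sum_i(\lambda_0+g_i)\log(\lambda_0+g_i)$. For a finitely valued weight $V\ge0$ that is jointly distributed with $J$, put

$$\Psi(V)=\Phi(E[V]\,\mathbf f)-\Phi(E[V\mathbf p_J]).$$

Since $\Phi$ is invariant under permutations,

$$\mathcal E(X\mathbf p_J)=\mathcal E(X\mathbf f)+\Psi(X),\qquad\mathcal E(x\mathbf p_J)=\Psi(x)\ \text{ for constant }x.\tag{19}$$

**Lemma 5.** *If $V\le V'$, then $\Psi(V)\le\Psi(V')$.*

*Proof.* By continuity we may assume $\lambda_0>0$ and $EV>0$. For $0\le s\le1$, put

$$V_s=V+s(V'-V),\qquad z=EV_s,\qquad\mathbf g=E[V_s\mathbf p_J]/z.$$

Since every $\mathbf p_j$ is a permutation of $\mathbf f$,

$$\frac{d}{ds}\Psi(V_s)=E\Big[(V'-V)\sum_ip_{iJ}\log\frac{\lambda_0+zp_{iJ}}{\lambda_0+zg_i}\Big].$$

By (7), the inner sum equals

$$\frac1z\big[D(z\mathbf p_J\|z\mathbf g)+\Omega(z\mathbf f)-\Omega(z\mathbf g)\big].$$

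This is nonnegative, because $\Omega$ is convex and invariant under permutations, and $\mathbf g$ is an average of permutations of $\mathbf f$. ∎

Suppose that $x\le X\le M$. Lemma 5 and (19) give, for every joint law of $(X,J)$,

$$\mathcal E(X\mathbf f)+\mathcal E(x\mathbf p_J)\le\mathcal E(X\mathbf p_J)\le\mathcal E(X\mathbf f)+\mathcal E(M\mathbf p_J).$$

By Lemma 1, $I(X,J;\mathbf Y)$ lies between the mutual informations of two parallel pairs of channels. Each pair consists of the CB channel and a TB channel, at concentration $x$ in the lower pair and $M$ in the upper pair. Taking $x=0$ and an arbitrary input gives the upper bound in (14). Taking $X$ and $J$ independent, and optimizing each, gives the lower bound.

For the last claim, put $\ell=\sqrt{2\Omega^*}$. By (3), $\Omega(M\mathbf f/4)\le\Omega^*/4$. So $\sqrt{2\Omega(X\mathbf f)}$ covers $[\ell/2,\ell]$ as $X$ ranges over $[M/4,M]$. Lemma 3 then gives

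$$C_{CB}[M/4,M]\ge C_G(\ell/2)\ge C_G(\ell)-\log2,$$

where the second inequality follows by splitting $[0,\ell]$ in half. Theorem 2 with a single release time, followed by (13), gives

$$C_{CB}\le C_P(\Omega^*)\le C_G(\ell)+\log(e/\sqrt2).$$

Since $\log(e/\sqrt2)<\log2$, we obtain $C_{CB}[M/4,M]\ge C_{CB}-2\log2$. The claim follows from (14). ∎
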